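# Planning from Two Moments: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much is lost by a planner that knows only the conditional mean and covariance of the transitions of a Markov decision process (MDP). The process takes $n$ small steps in $d$ dimensions. The mean, the square root of the covariance and the rewards are Lipschitz in the state. The noise has a bounded fourth moment and is otherwise arbitrary: it may be skewed, discrete or singular, and its law may depend discontinuously on the state and action. The minimax regret is shown to be of order $\min\{1,(d/n)^{1/4}\}$, with constants independent of dimension. With only $p\in(2,4]$ moments the exponent is $1/2-1/p$, and errors in the model add linearly. The upper bound rests on an online method for exchanging arbitrary noise and exactly Gaussian noise inside a feedback loop.

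## 1 Introduction

In a continuous MDP, the mean and covariance of the next state can be learned by regression. Its whole distribution is much harder to learn. Martin's essential dynamics algorithm [13] rests on the thesis that these two moments contain what matters for planning. His theorems support this for the value of a fixed policy, assuming only four bounded moments of the state distribution. However, they require nearly linear closed loop dynamics, a nearly quadratic reward and a short horizon.

Optimal policies switch abruptly, and optimal value functions have corners, so Taylor expansions do not settle the thesis. The usual remedy is to let the noise smooth the value function [3]. This needs noise in every direction, whereas Martin's bicycle has five state variables and one source of noise. One can also smooth the value function artificially [8, 10], but then third moments enter the error and the constants depend on the dimension.

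In this paper we ask the question directly. A planner is given the two moments and chooses a policy. The policy is run in an MDP with those moments, and compared with the best policy for that MDP. We show that the worst case regret of the best planner has order

$$\min\{1,\ (d/n)^{1/4}\}.$$

Thus two moments suffice, uniformly over this class of problems, exactly when the number of steps is large compared with the dimension. The accumulated noise need not be small, and no regularity is asked of any policy.

The next section describes the main device informally. Section 3 states the theorems and proves the upper bounds. Section 4 gives examples that prove the lower bound, and section 5 compares the results with earlier work.

## 2 Overview of the Gaussian Buffer

Given the two moments, it is tempting to assume Gaussian noise, find an optimal policy, and run it. This can fail. A policy can be changed on a set of Gaussian probability zero without changing its value, and the true process may live on that set.

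Instead, we run the policy on a *simulated* state and copy its actions to the real system. The simulated noise should be Gaussian, and its running sum should stay close to that of the real noise. Converting each increment separately does not work, since each conversion makes an error as large as the increment itself.

We therefore keep a *buffer* $z$, hidden from the policy and initially distributed as $N(0,\ell^2I)$. Here $\ell$ is much larger than one step of noise. Each real increment $x$, of covariance $A$, is added to the buffer, and an increment $o$ is released to the simulation:

$$K=A(\ell^2I+A)^{-1},\qquad o=K(z+x)+\ell K^{1/2}G,\qquad z'=z+x-o. \tag{1}$$

Here and below, each occurrence of $G$ is a fresh standard normal vector. If $z$ and $x$ were independent Gaussians, then $o$ and $z'$ would be independent, with laws $N(0,A)$ and $N(0,\ell^2I)$. In every case the differences $x-o$ telescope. The resulting controller is shown in Figure 1.

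> Given a policy $\pi$ for the Gaussian model, set $y_0=s_0$ and $z=\ell G$. At each time $t$:
>
> 1. Take the action $a_t$ that $\pi$ chooses for the simulated history.
> 2. Observe $s_{t+1}$ and set $w=s_{t+1}-\mu_t(s_t,a_t)$.
> 3. With $B=\nu_t(s_t,a_t)^{1/2}$, set $\zeta=B^+w+(I-B^+B)G$.
> 4. Set $A=\nu_t(y_t,a_t)$ and $x=A^{1/2}\zeta$.
> 5. Compute $o$ and $z'$ from Eq. (1), and replace $z$ by $z'$.
> 6. Set $y_{t+1}=\mu_t(y_t,a_t)+o$.
>
> **Figure 1:** The buffered policy. $\mu_t$ and $\nu_t$ are the mean and covariance of the next state, and $B^+$ is the pseudoinverse.

Skewness in $x$ pushes the buffer away from normality, but Eq. (1) pulls it back. We show that the net cost in relative entropy is only of order $\mathrm E|x|^4/\ell^4$ per step, in any dimension. A further correction makes the output exactly Gaussian. When each step has size $n^{-1/2}$, the total squared error is of order $d\ell^2+1/(n\ell^2)$, whose minimum is of order $\sqrt{d/n}$.

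That correction uses the true noise law. A maximin argument then removes the need to know it.

## 3 Derivation of the Regret Bound

Fix $n\ge2$ and let $h=1/n$. States lie in $\mathbb R^d$, actions lie in a Borel subset of a Euclidean space, and the initial state $s_0$ is given. A *model* consists of Borel functions

$$\mu_t(s,a)=s+h\,b_t(s,a),\qquad \nu_t(s,a)=h\,\sigma_t(s,a)^2,\qquad r_t(s,a)\qquad(0\le t<n),$$

and a final reward $r_n(s)$. The matrix $\sigma_t$ is symmetric positive semidefinite, with $\|\sigma_t\|_F\le1$. Both $b_t$ and $\sigma_t$ are $L$-Lipschitz in $s$, the latter in Frobenius norm. The rewards are 1-Lipschitz in $s$ and take values in $[-1,1]$. A discount factor can be included in them.

Fix $p\in(2,4]$, $M\ge3$ and a model error $\eta\in[0,1]$. A law for the next state is *admissible* at $(t,s,a)$ if it is the law of $\mu_t(s,a)+h\beta+w$, where

$$|\beta|\le\eta,\quad \mathrm Ew=0,\quad \operatorname{cov}(w)=h\tau^2,\quad \|\tau-\sigma_t(s,a)\|_F\le\eta,\quad \mathrm E|w|^p\le Mh^{p/2},$$

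for a vector $\beta$ and a symmetric positive semidefinite $\tau$. Let $\mathcal C$ be the class of MDPs with the given rewards whose Borel transition kernels are admissible everywhere. It contains the *Gaussian MDP* $\mathcal N$, whose transitions are $N(\mu_t,\nu_t)$.

Policies may use the whole history and private randomness. We write

$$V_{\mathcal M}(\pi)=\mathrm E\Big[h\sum_{t<n}r_t(s_t,a_t)+r_n(s_n)\Big],\qquad V^*_{\mathcal M}=\sup_\pi V_{\mathcal M}(\pi),$$

$$\varepsilon=\min\{1,\ (d/n)^{1/2-1/p}+\eta\}.$$

Throughout, $C_0$ denotes an absolute constant and $C$ a constant depending only on $L$ and $M$. Both may change from line to line.

The planner uses robust dynamic programming [7, 15]. Set $W_n=r_n$ and

$$Q_t(s,a)=h\,r_t(s,a)+\min_{P\text{ admissible at }(t,s,a)}\int W_{t+1}\,dP,\qquad W_t(s)=\sup_aQ_t(s,a). \tag{2}$$

The *maximin policy* $\pi^*$ chooses an action with $Q_t(s,a)\ge W_t(s)-h^2$. It is deterministic and Markov, and depends only on the model and on $p,M,\eta$.

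Finally, a *converter* works in rounds. In round $t$ it receives an input and then, using its private memory and fresh randomness, publishes an output and possibly other variables. Between rounds, further public variables, such as actions, may be generated from the public ones and fresh randomness. Let $\mathcal F_t$ describe everything that precedes input $t$, and let $\mathcal G_t\subset\mathcal F_t$ be the public part. The converter may depend on the conditional laws by which the inputs and actions are generated.

Fix $\ell>0$. Let $A_t$ be a $\mathcal G_t$-measurable covariance matrix with $\operatorname{tr}A_t\le\ell^2/2$, so that covariances may depend on earlier outputs. Put

$$\chi_\ell(v)=\min\{|v|^2,\ |v|^4/\ell^2\}.$$

The first two theorems convert noise, one in each direction. The third compares states and values. The fourth is the main result, and the fifth concerns Figure 1.

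**Theorem 1** *Suppose that, given $\mathcal F_t$, the input $x_t$ has mean zero and covariance $A_t$. There is a converter whose output $g_t$ has law $N(0,A_t)$ given $\mathcal G_t$, and which satisfies, for every $t$,*

$$\mathrm E\Big|\sum_{j<t}(x_j-g_j)\Big|^2\le C_0\Big(d\ell^2+\sum_{j<t}\mathrm E\chi_\ell(x_j)\Big). \tag{3}$$

**Theorem 2** *Suppose that, given $\mathcal F_t$, the input $g_t$ has law $N(0,A_t)$. Let $P_t$ be a $\mathcal G_t$-measurable law with mean zero and covariance $A_t$. There is a converter whose output $x_t$ has law $P_t$ given $\mathcal G_t$, and which satisfies Eq. (3) for every $t$.*

**Theorem 3** *Let $\mathcal M\in\mathcal C$. Call either one of $\mathcal M,\mathcal N$ real and the other simulated. For every policy in the simulated MDP there is a policy in the real MDP, and a coupling of the two runs, in which the actions are identical and the real and simulated states satisfy $\mathrm E|s_t-y_t|^2\le C\varepsilon^2$ for all $t$. In particular, $|V^*_{\mathcal M}-V^*_{\mathcal N}|\le C\varepsilon$.*

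**Theorem 4** *(a) For every model and every $\mathcal M\in\mathcal C$,*

$$V^*_{\mathcal M}-V_{\mathcal M}(\pi^*)\le C\varepsilon.$$

*(b) For every choice of $d,n,p,M,L,\eta$ there is a model such that every policy $\pi$ satisfies $V^*_{\mathcal M}-V_{\mathcal M}(\pi)\ge\varepsilon/40$ for some $\mathcal M\in\mathcal C$.*

**Theorem 5** *Let $\eta=0$, and suppose every noise law of $\mathcal M\in\mathcal C$ satisfies $\mathrm E(v\cdot w)^4\le M(\mathrm E(v\cdot w)^2)^2$ for all $v$. For any policy $\pi$, let $\hat\pi$ be the policy of Figure 1 with $\ell=(h/d)^{1/6}$. Then $|V_{\mathcal M}(\hat\pi)-V_{\mathcal N}(\pi)|\le C(d^2/n)^{1/6}$.*

**Proof:** We begin with some standard facts and two lemmas. Write $\mathrm{KL}$ for relative entropy and $\mathcal W_2$ for the quadratic Wasserstein distance. We use the chain rule, the data processing inequality, the weak lower semicontinuity of $\mathrm{KL}$, and Pinsker's inequality. Talagrand's inequality [17] gives, for a law $P$ with mean $m$,

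$$\mathcal W_2(P,N(0,A))^2\le2\|A\|\,\mathrm{KL}(P\|N(0,A)),\qquad m^TA^+m\le2\,\mathrm{KL}(P\|N(0,A)). \tag{4}$$

Both follow from the case $A=I$ by a linear change of variables on the range of $A$. Optimal couplings can be chosen measurably in their marginals [18, Corollary 5.22].

By scaling, we take $\ell=1$ in the lemmas and in the proofs of Theorems 1 and 2, and write $\chi=\chi_1$.

**Lemma 1** *Let $x$ have mean zero and covariance $A$, with $\operatorname{tr}A\le1/2$. It can be coupled with a vector $\bar x$ having the same mean and covariance, such that $|\bar x|\le1$ and*

$$\Pr(\bar x\ne x)+\mathrm E|x-\bar x|^2+\mathrm E|\bar x|^4\le C_0\,\mathrm E\chi(x).$$

*Proof.* Let $P$ be the law of $x$, and let $\theta=\mathrm E[|x|^2;|x|>1]$. Then $\theta\le\min\{1/2,\mathrm E\chi(x)\}$.

Form a measure $P'$ from $P$ by replacing each point $v$ outside the unit ball with masses $(|v|^2\pm|v|)/2$ at $\pm v/|v|$. Form $P''$ by replacing every point $v$ with masses $|v|^2/2$ at $\pm v/|v|$, discarding $v=0$. Both measures have first moment zero and second moment $A$. Their total masses are at most $1+\theta$ and $1/2$. Hence $(1-2\theta)P'+2\theta P''$ has mass at most one. Put the missing mass at the origin, and let $\bar x$ have the resulting law.

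Both laws dominate $(1-2\theta)P$ restricted to the unit ball, which has mass at least $1-3\theta$. Set $\bar x=x$ on this common part, and couple the remainders independently. On the remaining event, which has probability at most $3\theta$, the integral of $|x|^2$ is at most $4\theta$. So $\mathrm E|x-\bar x|^2\le14\theta$ and $\mathrm E|\bar x|^4\le\mathrm E[|x|^4;|x|\le1]+3\theta$. ■

The law of the buffer may be rough, so we measure it after smoothing. Define

$$D(P)=\mathrm{KL}\big(P*N(0,\tfrac12I)\,\big\|\,N(0,\tfrac32I)\big).$$

**Lemma 2** *Let $A$ be fixed, with $\operatorname{tr}A\le1/2$. Suppose $|x|\le1$, $\mathrm E[x|z]=0$ and $\mathrm E[xx^T|z]=A$. Define $o$ and $z'$ by Eq. (1). Then*

$$\mathrm{KL}(\mathrm{law}(o)\|N(0,A))+\mathrm E\,D(\mathrm{law}(z'|o))\le D(\mathrm{law}(z))+C_0\,\mathrm E|x|^4. \tag{5}$$

*Proof.* For $\lambda\in[0,1]$ let $\Gamma_\lambda=\frac12I-\frac\lambda4A\succeq\frac13I$. Let $\phi_\lambda$ be the density of $N(0,\Gamma_\lambda)$, and $\rho_\lambda$ that of $N(0,I+\lambda A+\Gamma_\lambda)$. Set

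$$f_\lambda(\xi)=\mathrm E\,\phi_\lambda(\xi-z-\sqrt\lambda\,x),\qquad H(\lambda)=\int f_\lambda\log(f_\lambda/\rho_\lambda).$$

Then $H(0)=D(\mathrm{law}(z))$.

*Step 1: the left side of Eq. (5) is at most $H(1)$.* Let $u=z+x$. By the chain rule, the left side is the relative entropy of the pair $(o,\ z'+G/\sqrt2)$ with respect to $N(0,A)\otimes N(0,\frac32I)$. This product is the law the pair would have if $u$ had law $N(0,I+A)$.

The pair is a linear function of $Bu+G$, where now $G\in\mathbb R^{2d}$ and $B$ is $K^{1/2}$ stacked on $\sqrt2I$. Since

$$B^TB=K+2I\preceq A+2I\preceq\Gamma_1^{-1},$$

we have $B\Gamma_1B^T\preceq I$. So $Bu+G$ can be generated from $u+\Gamma_1^{1/2}G$ by applying $B$ and adding independent $N(0,I-B\Gamma_1B^T)$ noise. Data processing proves the claim.

It remains to show that $H(1)\le H(0)+C_0\mathrm E|x|^4$. We may assume $z$ is bounded. Indeed, condition on $\{|z|\le R\}$, an event of probability $\alpha_R\to1$. This preserves the hypotheses and gives a function $H_R$. Lower semicontinuity gives $H(1)\le\liminf H_R(1)$. The chain rule shows that $\alpha_RH_R(0)$ is at most $H(0)$ plus the binary entropy of $\alpha_R$.

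*Step 2: the derivative of $H$.* Drop the subscript $\lambda$ and let $\psi=\log(f/\rho)$. For $\lambda>0$, direct differentiation gives

$$\partial_\lambda\rho=\tfrac38\operatorname{div}(A\nabla\rho),\qquad \partial_\lambda f=\tfrac38\operatorname{div}(A\nabla f)-\operatorname{div}J,$$

where

$$J(\xi)=\frac{\mathrm E[x\,\phi(\xi-z-\sqrt\lambda x)]}{2\sqrt\lambda}+\frac12A\nabla f(\xi).$$

Since $z$ and $x$ are bounded, $f$ and its derivatives have Gaussian tails, while $\psi$ and $\nabla\psi$ grow at most quadratically. So $H$ is continuous on $[0,1]$, and we may differentiate under the integral and integrate by parts. As $J$ lies in the range of $A$, completing the square gives

$$H'(\lambda)=-\frac38\int f\,\nabla\psi^TA\nabla\psi+\int J\cdot\nabla\psi\ \le\ \frac23\int\frac{J^TA^+J}{f}. \tag{6}$$

*Step 3: the last integral is at most $C_0\mathrm E|x|^4$.* Its integrand is jointly convex in $(J,f)$. By Jensen's inequality it suffices to prove the bound conditionally on $z$, and by translation we may take $z=0$.

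Put $v=\sqrt\lambda x$ and $q=v^T\Gamma^{-1}v\le3\lambda|x|^2\le3$. Define

$$e(\xi)=\frac{\phi(\xi-v)}{\phi(\xi)}=\exp(\xi^T\Gamma^{-1}v-q/2),\qquad \omega(\xi)=e(\xi)-1-\xi^T\Gamma^{-1}v.$$

Because $\mathrm Ev=0$, Jensen's inequality gives $f/\phi=\mathrm E\,e\ge\exp(-3/2)$ at every $\xi$. Also $\mathrm E[xe]=\sqrt\lambda A\Gamma^{-1}\xi+\mathrm E[x\omega]$ and $\nabla f=-\phi\,\Gamma^{-1}\mathrm E[(\xi-v)e]$. The terms $A\Gamma^{-1}\xi$ cancel, leaving

$$\frac{2J}{\phi}=\frac{\mathrm E[x\omega]}{\sqrt\lambda}-A\Gamma^{-1}\mathrm E[\xi(e-1)-ve]. \tag{7}$$

Every unit projection of $(A^+)^{1/2}x$ has second moment at most one. By Cauchy–Schwarz, $|(A^+)^{1/2}\mathrm E[x\omega]|^2\le\mathrm E\omega^2$. Under $\phi$, the scalar $\xi^T\Gamma^{-1}v$ has law $N(0,q)$, so

$$\int\omega^2\phi=\exp(q)-1-q\le C_0q^2,\qquad\int(e-1)^4\phi\le C_0q^2,\qquad\int e^2\phi\le C_0.$$

Thus the first term of Eq. (7) contributes at most $C_0\mathrm Eq^2/\lambda\le C_0\mathrm E|x|^4$ to Eq. (6).

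For the second term, note that

$$\int|A^{1/2}\Gamma^{-1}\xi|^4\phi\le27(\operatorname{tr}A)^2,\qquad |A^{1/2}\Gamma^{-1}v|^2\le9|x|^2\operatorname{tr}A.$$

By Jensen and Cauchy–Schwarz, it contributes at most $C_0\operatorname{tr}A\cdot\mathrm E|x|^2\le C_0\mathrm E|x|^4$. Integrating Eq. (6) over $\lambda$ finishes the proof. ■

**Proof of Theorem 1:** Draw $z_0=G$ privately. In round $t$, proceed as follows.

1. Apply Lemma 1 to the law of $x_t$ given $\mathcal F_t$, and draw $\bar x_t$ from that coupling given $x_t$.
2. Apply Eq. (1) to $z_t,\bar x_t,A_t$, obtaining $K_t,o_t,z_{t+1}$.
3. Take an optimal $\mathcal W_2$ coupling of $\mathrm{law}(o_t|\mathcal G_t)$ with $N(0,A_t)$. Draw $g_t$ from it given $o_t$, and publish $o_t$ and $g_t$.

The output has the required law. Define

$$\kappa_t=\mathrm E\,\mathrm{KL}(\mathrm{law}(o_t|\mathcal G_t)\|N(0,A_t)),\qquad D_t=\mathrm E\,D(\mathrm{law}(z_t|\mathcal G_t)),\qquad X_t=\sum_{j<t}\mathrm E\chi(x_j).$$

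Lemma 2 applies conditionally on $\mathcal G_t$, because $z_t$ is $\mathcal F_t$-measurable. The variables published after $o_t$ are generated from $\mathcal G_t$, $o_t$ and fresh randomness, so they do not change the conditional law of $z_{t+1}$. Hence $\kappa_t+D_{t+1}\le D_t+C_0\mathrm E\chi(x_t)$. Since $D_0=0$,

$$D_t+\sum_{j<t}\kappa_j\le C_0X_t,\qquad \mathrm E|z_t|^2\le3d+6D_t. \tag{8}$$

The second inequality is Eq. (4) applied to the conditional law of $z_t+G/\sqrt2$.

Let $m_t=\mathrm E[z_t|\mathcal G_t]$. Then $m_0=0$ and $\mathrm E[o_t|\mathcal G_t]=K_tm_t$. So $\delta_t=m_{t+1}-(I-K_t)m_t$ is a $\mathcal G$-martingale difference. Telescoping gives

$$\sum_{j<t}(x_j-g_j)=(z_t-z_0-m_t)+\sum_{j<t}(x_j-\bar x_j)+\sum_{j<t}(o_j-g_j-K_jm_j)+\sum_{j<t}\delta_j.$$

We bound the mean square of each of the four terms. For the first, Eq. (8) gives $C_0(d+X_t)$. The second is an $\mathcal F$-martingale, and Lemma 1 gives $C_0X_t$. The third is a $\mathcal G$-martingale, and Eq. (4) gives $\sum_{j<t}\mathrm E|o_j-g_j|^2\le\sum_{j<t}\kappa_j$.

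For the fourth, $K_jA_j^+K_j=K_j(I+A_j)^{-1}\succeq\frac23K_j$. The second part of Eq. (4) then gives $\mathrm E[m_j^TK_jm_j]\le3\kappa_j$. Therefore

$$\mathrm E|\delta_j|^2=\mathrm E|m_{j+1}|^2-\mathrm E|(I-K_j)m_j|^2\le\mathrm E|m_{j+1}|^2-\mathrm E|m_j|^2+6\kappa_j.$$

The sum over $j<t$ is at most $\mathrm E|z_t|^2+6\sum_{j<t}\kappa_j\le C_0(d+X_t)$. ■

**Proof of Theorem 2:** Here the buffer stays exactly Gaussian, and its covariance varies. We maintain that, given $\mathcal G_t$, the buffer $z_t$ has law $N(0,\Sigma_t)$, where

$$\Sigma_t=I+R_t+S_t$$

and $R_t,S_t$ are public positive semidefinite matrices. Initially $R_0=S_0=0$ and $z_0=G$.

Condition on $\mathcal G_t$. On an auxiliary space let $(B_\lambda)_{0\le\lambda\le1}$ be a standard Brownian motion. Realize the pair $(x,\bar x)$ of Lemma 1, with $x\sim P_t$, as a measurable function of $B_1$. Let $Y_\lambda$ be the conditional expectation of $\bar x$ given the Brownian path up to time $\lambda$. It is a bounded continuous martingale from $0$ to $\bar x$. Its matrix quadratic variation $T_\lambda$ satisfies

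$$\mathrm ET_1=A_t,\qquad\mathrm E(\operatorname{tr}T_1)^2\le C_0\mathrm E|\bar x|^4\le C_0\mathrm E\chi(x). \tag{9}$$

To see that this constant is free of dimension, write $\operatorname{tr}T_1=|\bar x|^2-2\int Y\cdot dY$. Itô's isometry and Doob's inequality give $\|\operatorname{tr}T_1\|_{L^2}\le\|\bar x\|_{L^4}^2+\frac83\|\bar x\|_{L^4}\|\operatorname{tr}T_1\|_{L^2}^{1/2}$, which implies the bound.

Let $\vartheta$ be the first time at which $\operatorname{tr}T_\lambda=1$, or $1$ if there is none. Since $T_\vartheta\preceq I\preceq\Sigma_t$, we may define

$$u^*=Y_\vartheta+(\Sigma_t+A_t-T_\vartheta)^{1/2}G.$$

For every vector $k$, the process $\exp(ik\cdot Y_\lambda+\frac12k^TT_\lambda k)$, stopped at $\vartheta$, is a bounded martingale with mean one. Taking characteristic functions shows that $u^*\sim N(0,\Sigma_t+A_t)$.

This is also the law of $u=z_t+g_t$ given $\mathcal G_t$. The converter draws the Brownian path from its conditional law given $u^*=u$, publishes the path, and outputs $x_t=x$. Thus $x_t$ has law $P_t$ given $\mathcal G_t$. Given $\mathcal G_t$ and the path, $u-Y_\vartheta$ has law $N(0,\Sigma_t+A_t-T_\vartheta)$.

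Split the symmetric matrix $R_t+A_t-T_1$ into its positive and negative parts, writing it as $R_{t+1}-U_t$. Set

$$S_{t+1}=S_t+T_1-T_\vartheta,\qquad v_t=U_t^{1/2}G,\qquad z_{t+1}=u-Y_\vartheta+v_t,$$

and keep $v_t$ private. The conditional law of $z_{t+1}$ is centered Gaussian with covariance $\Sigma_t+A_t-T_\vartheta+U_t=\Sigma_{t+1}$, as required.

Write $\hat x_t$ for this round's $Y_\vartheta$, and define $X_t$ as before. Then

$$\sum_{j<t}(g_j-x_j)=z_t-z_0-\sum_{j<t}v_j-\sum_{j<t}(x_j-\hat x_j). \tag{10}$$

We have $\mathrm E|\bar x-Y_\vartheta|^2=\mathrm E\operatorname{tr}(T_1-T_\vartheta)\le\mathrm E(\operatorname{tr}T_1)^2$. So Eq. (9) gives $\mathrm E\operatorname{tr}S_t\le C_0X_t$. With Lemma 1, it also bounds the mean square of the last sum in Eq. (10), a $\mathcal G$-martingale, by $C_0X_t$.

Taking a positive part does not increase the Frobenius norm, and $A_t-T_1$ has conditional mean zero. Hence $\mathrm E\|R_t\|_F^2\le C_0X_t$, again by Eq. (9). Taking traces in the recursion for $R_t$ gives

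$$\mathrm E\Big|\sum_{j<t}v_j\Big|^2=\sum_{j<t}\mathrm E\operatorname{tr}U_j=\mathrm E\operatorname{tr}R_t\le\sqrt{C_0dX_t}\le C_0(d+X_t).$$

Finally $\mathrm E|z_t|^2=\mathrm E\operatorname{tr}\Sigma_t\le C_0(d+X_t)$, and Eq. (3) follows from Eq. (10). ■

**Proof of Theorem 3:** Start the simulation at $y_0=s_0$. The simulated states and the actions are public, and the real states are private. The given policy chooses $a_t$ from the simulated history, and the same action is taken in the real MDP.

Let $\beta_t,\tau_t$ be the parameters of the real transition at $(s_t,a_t)$, and $\beta'_t,\tau'_t$ those of the simulated transition at $(y_t,a_t)$. From the real noise $w_t$ form

$$\zeta_t=h^{-1/2}\tau_t^+w_t+(I-\tau_t^+\tau_t)G.$$

Given $\mathcal F_t$, this has mean zero and covariance $I$, and $w_t=\sqrt h\,\tau_t\zeta_t$. If the real MDP is $\mathcal N$, it is standard normal.

Give a converter the input $\sqrt h\,\tau'_t\zeta_t$. Its covariance $A_t=h\tau_t'^2$ is public and has trace at most $4h$. Set $y_{t+1}$ equal to $\mu_t(y_t,a_t)+h\beta'_t$ plus the output.

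Suppose first that $d\le n$, and take $\ell=3\sqrt h\,(dh)^{-1/p}$, so that $4h\le\ell^2/2$. If $\mathcal N$ is simulated, use Theorem 1. If $\mathcal M$ is simulated, use Theorem 2, with $P_t$ its noise law at $(y_t,a_t)$. In either case the simulated run has exactly the right law. Each action depends only on the real history and private randomness, so we have also defined a policy in the real MDP.

Let $E_t=\mathrm E|s_t-y_t|^2$. We have $|\beta_t-\beta'_t|\le\eta$ and $\|\tau_t-\tau'_t\|_F\le L|s_t-y_t|+\eta$. The elementary bounds

$$\chi_\ell(v)\le\ell^{2-p}|v|^p,\qquad\chi_\ell(u+v)\le16\chi_\ell(u)+4|v|^2$$

show that, in either case,

$$\mathrm E\chi_\ell(x_t)\le16Mh^{p/2}\ell^{2-p}+8h(L^2E_t+\eta^2).$$

The difference $s_t-y_t$ is a sum of three terms: the accumulated difference of drifts, the $\mathcal F$-martingale $\sum_{j<t}\sqrt h(\tau_j-\tau'_j)\zeta_j$, and the accumulated difference between inputs and outputs. Each of the first two has mean square at most $2h\sum_{j<t}(L^2E_j+\eta^2)$. Bounding the third by Eq. (3) gives

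$$E_t\le C\big(d\ell^2+nh^{p/2}\ell^{2-p}+\eta^2\big)+Ch\sum_{j<t}E_j. \tag{11}$$

By the choice of $\ell$, the first two terms in parentheses total at most $10(dh)^{1-2/p}$. The discrete Gronwall inequality gives $E_t\le C\varepsilon^2$.

If $d>n$, then $\varepsilon=1$. Ignore the inputs and draw the outputs afresh. Their accumulated difference has mean square at most $8$, and the same argument gives $E_t\le C$.

The actions agree and the rewards are Lipschitz, so the two values differ by at most $2\max_t\sqrt{E_t}$. Taking suprema in both directions gives the last claim. ■

**Proof of Theorem 4(a):** We first check that Eq. (2) is well defined. The set of admissible laws depends only on $(\mu_t(s,a),\sigma_t(s,a))$. Because $p>2$, these sets are weakly compact, are uniformly tight over bounded parameters, and have a closed graph. If $W_{t+1}$ is bounded and lower semicontinuous, the minimum in Eq. (2) is therefore attained and is lower semicontinuous in the parameters. Hence each $Q_t(\cdot,a)$ is lower semicontinuous, and so is $W_t$.

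By the Lindelöf property, $W_t$ is the supremum of countably many of the functions $Q_t(\cdot,a)$. Choosing the first one within $h^2$ of $W_t$ defines a Borel policy $\pi^*$. The minimizing law can also be chosen Borel measurably, since a lower semicontinuous function on a Borel set with compact sections has a Borel minimizer [4]. These minimizers form an MDP $\mathcal M^\circ\in\mathcal C$.

Backward induction now gives two inequalities. In $\mathcal M^\circ$, no policy has value above $W_0(s_0)$. In every $\mathcal M\in\mathcal C$, the policy $\pi^*$ has value at least $W_0(s_0)-h$. Applying Theorem 3 twice,

$$V_{\mathcal M}(\pi^*)\ \ge\ V^*_{\mathcal M^\circ}-h\ \ge\ V^*_{\mathcal N}-C\varepsilon-h\ \ge\ V^*_{\mathcal M}-2C\varepsilon-h.$$

Since $h\le\varepsilon$, this proves (a). Part (b) is proved in section 4. ■

**Proof of Theorem 5:** Let $\delta=(d^2h)^{1/6}$. Values are bounded, so we may assume $\delta^2\le1/2$. Then $d\ell^2=h/\ell^4=\delta^2$ and $h\le\ell^2/2$.

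Since $M\ge3$, the vector $\zeta$ in Figure 1 satisfies $\mathrm E[(v\cdot\zeta)^4|\mathcal F_t]\le M|v|^4$. Summing over coordinates with Minkowski's inequality gives $\mathrm E[|x_t|^4|\mathcal F_t]\le Mh^2$.

Modify the policy by replacing $x_t$ with $\bar x_t$ from Lemma 1, applied at scale $\ell$. The original and modified runs can be coupled to agree except with probability $Cnh^2/\ell^4=C\delta^2$. It therefore suffices to study the modified run.

Eq. (8) applies to it after scaling, since its proof did not use the correction from $o_t$ to $g_t$. By the chain rule, the simulated trajectory has relative entropy $\sum_t\kappa_t\le C\delta^2$ with respect to a run of $\pi$ in $\mathcal N$. By Pinsker's inequality, its expected reward is within $C\delta$ of $V_{\mathcal N}(\pi)$.

Also, $\sum_{j<t}(x_j-o_j)=z_t-z_0+\sum_{j<t}(x_j-\bar x_j)$ has mean square at most $C\delta^2$. The argument leading to Eq. (11) gives $\mathrm E|s_t-y_t|^2\le C\delta^2$. So the real and simulated expected rewards differ by at most $C\delta$. ■

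## 4 Examples

Two examples prove Theorem 4(b). In both, $s_0=0$, the actions are $\pm1$, and only the final reward is nonzero. The first step is noiseless and moves to $(ah/8)e_1$, where $e_1$ is the first coordinate vector. Later actions have no effect, and $b_t=0$ for $t\ge1$. The functions $b_t$ and $\sigma_t$ do not depend on the state, so any $L$ is allowed.

Each example has two MDPs $\mathcal M_j$, $j=\pm1$, in which the better first action is $j$. Any policy takes the wrong first action with probability at least $1/2$ in one of them.

**The shape of the noise.** Let $k=\min\{d,n\}$, and use only the first $k$ coordinates. Put $\ell=\sqrt h\,(kh)^{-1/p}$, and let $\sigma_t=\ell I_k$ for $t\ge1$. Then $\|\sigma_t\|_F=\ell\sqrt k=(kh)^{1/2-1/p}\le1$. The final reward is

$$r_n(s)=\frac{\ell}{2\pi\sqrt k}\sum_{i=1}^k\cos(2\pi s^i/\ell),$$

which is 1-Lipschitz and bounded by one.

In $\mathcal M_j$ the noise is Gaussian, except on the lattice $\Lambda_j=(jh/8)e_1+\ell\mathbb Z^k$. There it equals each of $\pm\ell e_1,\dots,\pm\ell e_k$ with probability $h/2$, and is zero otherwise. This law has mean zero, covariance $h\ell^2I_k$ and $p$th moment $kh\ell^p=h^{p/2}$. So $\mathcal M_j\in\mathcal C$.

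Since $h\le\ell$, the two lattices are disjoint. After action $j$ the state stays on $\Lambda_j$, where every cosine is at least $\cos(\pi/4)$. After action $-j$ it almost surely never meets $\Lambda_j$. Each final coordinate is then Gaussian with variance at least $\ell^2/2$, so each cosine has expectation at most $\exp(-\pi^2)$. In one of the two MDPs the regret is therefore at least

$$\frac12\cdot\frac{\ell\sqrt k}{2\pi}\big(\cos(\pi/4)-\exp(-\pi^2)\big)\ \ge\ \frac1{20}\min\{1,d/n\}^{1/2-1/p}.$$

Both noise laws are symmetric. Revealing third moments to the planner would not improve the rate.

**Model error.** Let $\sigma_t=0$ and $r_n(s)=\min\{|s^1|,1\}$. In $\mathcal M_j$, for $t\ge1$, let $\beta=j\eta e_1$ where $js^1>0$, and $\beta=0$ elsewhere. Action $j$ earns at least $\eta/2$ more than action $-j$. So the regret is at least $\eta/4$ in one of the two MDPs.

The larger of the two bounds is at least $\varepsilon/40$. ■

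## 5 Discussion

That matching two moments gives convergence of optimal values is the principle behind the Markov chain approximations of Kushner and Dupuis [12]. Rates for singular noise go back to Krylov [10]. Jakobsen, Picarelli and Reisinger [8] obtain $h^{1/4}$ when the noise is a Lipschitz matrix times a fixed random vector with negligible third moments. The recent comparison of Javeed and Milz [9] also contains a term for the difference of third moments. Barles and Jakobsen [1] treat general monotone schemes, with smaller exponents on one side.

Theorem 3 gives $h^{1/4}$ in both directions, with arbitrary skewness and no continuity of the noise law. It also gives the optimal dependence on dimension, and it couples trajectories as well as values. Allowing discontinuous laws is what makes Theorem 4 possible, since the worst case MDP $\mathcal M^\circ$ need not be continuous.

Peng's central limit theorem is a related problem in which the dynamics do not depend on the state. There Krylov [11] proved the rate $n^{-1/6}$ under third moments, and Song [16] has recently proved a bound of order $(1+\log n)/\sqrt n$. These results concern values. Section 4 shows that the faster rate cannot hold uniformly over the present class.

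The closest work on policies is that of Braverman, Gurvich and Huang [3]. They bound the regret of a policy computed from two moments by Hölder seminorms of the second derivative of an approximate value function, and control those seminorms by uniform ellipticity. Theorem 4 needs neither ellipticity nor derivatives, and has a matching lower bound.

Several ingredients are borrowed. Eq. (1) samples one Gaussian summand given the sum, using the Kalman gain. Eq. (6) is a perturbed form of de Bruijn's identity, familiar from entropic central limit theorems [2]. Embedding a vector in a continuous martingale and completing its quadratic variation with Gaussian noise is the method of Eldan, Mikulincer and Zhai [6]. Gaussian couplings for high dimensional sums and martingales are given in [5, 14]. Those couplings may look at the whole sequence or a block of it, so a controller cannot use them directly. The new element here is the buffer analysis, especially Lemma 2, which allows each output to be produced immediately and to determine the next covariance.

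The results have limits. Theorem 4 says what information suffices, but solving Eq. (2) is still dynamic programming. It does not assert that Martin's deterministic transform is accurate at this level of noise. Figure 1 is cheap and accepts any policy, including one found by policy search, but we do not claim that its rate is optimal. Finally, when $d\ll n$ the lower bound uses rare jumps that are large relative to the local standard deviation. We have not determined the optimal exponent for $p>4$, or under the kurtosis condition of Theorem 5.

## Conclusion

For Lipschitz MDPs with $n$ small steps in $d$ dimensions and four bounded moments, planning from the conditional mean and covariance has minimax regret of order $\min\{1,(d/n)^{1/4}\}$. A deterministic Markov policy attains this order. The proof shows that every such MDP can simulate, and be simulated by, the Gaussian MDP with the same two moments.

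## References

[1] Barles, G. & Jakobsen, E. R. (2007) Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Mathematics of Computation*, **76**, pp. 1861–1893.

[2] Barron, A. R. (1986) Entropy and the central limit theorem. *Annals of Probability*, **14**, pp. 336–342.

[3] Braverman, A., Gurvich, I. & Huang, J. (2020) On the Taylor expansion of value functions. *Operations Research*, **68**(2). arXiv:1804.05011.

[4] Brown, L. D. & Purves, R. (1973) Measurable selections of extrema. *Annals of Statistics*, **1**, pp. 902–912.

[5] Cattaneo, M. D., Masini, R. P. & Underwood, W. G. (2022) Yurinskii's coupling for martingales. arXiv:2210.00362.

[6] Eldan, R., Mikulincer, D. & Zhai, A. (2020) The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, **48**, pp. 2494–2524.

[7] Iyengar, G. N. (2005) Robust dynamic programming. *Mathematics of Operations Research*, **30**, pp. 257–280.

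[8] Jakobsen, E. R., Picarelli, A. & Reisinger, C. (2019) Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electronic Communications in Probability*, **24**. arXiv:1901.01193.

[9] Javeed, A. & Milz, J. (2026) Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632.

[10] Krylov, N. V. (1999) Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, **4**(2), pp. 1–19.

[11] Krylov, N. V. (2020) On Shige Peng's central limit theorem. *Stochastic Processes and their Applications*, **130**, pp. 1426–1434.

[12] Kushner, H. J. & Dupuis, P. (2001) *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer.

[13] Martin, M. C. (2003) The essential dynamics algorithm: essential results. MIT AI Memo 2003-014.

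[14] Mies, F. & Steland, A. (2023) Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli*, **29**(4).

[15] Nilim, A. & El Ghaoui, L. (2005) Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, **53**, pp. 780–798.

[16] Song, Y. (2026) A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419.

[17] Talagrand, M. (1996) Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, **6**, pp. 587–600.

[18] Villani, C. (2009) *Optimal Transport: Old and New*. Springer.
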